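\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fd}{\mathsf{d}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

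\title{The Dominant Fisher Eigenvalue of Wide Trained Networks\\
under Weight Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dominant eigenvalue $\lmax$ of the Fisher Information
Matrix of a wide network whose weights are quantized at a fixed step size.
Alekberli and Karimov stated a one-sided bound on this eigenvalue for small
i.i.d.\ noise, and asked for an architecture-aware prediction of its size.
Our main result (Theorem~\ref{thm:main}) gives an asymptotically exact
prediction: an explicit recursion that makes one Gaussian-smoothed forward
and backward pass through the full-precision weights. It applies to
multilayer, residual and attention architectures, and to any independent,
centred, bounded rounding errors, whose laws may depend on the weights. It
requires a moment condition that excludes dominant neurons, and a
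deterministic condition on the weight matrices. We prove that the latter
holds simultaneously for all width-$n$ matrices of bounded norm within
Frobenius distance $o(\sqrt n)$ of a random initialization, however they
were trained (Proposition~\ref{prop:trained}). In a deep normalized network
we solve the recursion in elementary terms. The eigenvalue can increase by a
factor exponential in the logit margin, and it can also decrease. We show
that the earlier one-sided bound is false as stated.
\end{abstract}

\section{Introduction}\label{sec:intro}

The largest eigenvalue of the Fisher Information Matrix (FIM) measures how
quickly a model's predictions can change when its parameters move
\cite{amari}. For networks with random weights, the bulk of the spectrum was
computed by Pennington and Worah \cite{pw}, and the largest eigenvalues by
Karakida, Akaho and Amari \cite{kaa1,kaa2}. The tensor program theorems
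\cite{tp3,tp4,gy} give wide limits of forward and backward passes for general
architectures, at initialization and after a fixed number of training steps.

A deployed network poses a different problem. Its weights are given, and the
only randomness is the error made in rounding them. Alekberli and Karimov
\cite[Theorem~4.3]{ak} assert that i.i.d.\ uniform errors with step $\Delta$
cannot lower $\lmax$ by more than $O(\Delta^3)$. They leave open the size of
the change, the case of noise that depends on the weights, and the effect on
calibration thresholds. Other recent work on fixed networks concerns the
output. Beuzeville, Latz and Higham \cite{blh} show that stochastically
rounded ReLU networks are unbiased when no gate changes sign, and Tarawneh
\cite{tar} studies the first-order amplification of noise. At fixed
bit-width, however, the error in a weight matrix has operator norm of the
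same order as the matrix. We therefore make no expansion in $\Delta$, and let
the width grow instead.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item An asymptotically exact formula for $\lmax$ after quantization, valid
for every step size and for weight-dependent noise such as blockwise
stochastic rounding (Theorem~\ref{thm:main}). It describes the realized
quantized network, with probability tending to one.
\item A proof that its hypothesis on the matrices holds uniformly over a large
neighbourhood of a random initialization (Proposition~\ref{prop:trained}).
\item Explicit forms for perceptrons and for a normalized linear network
(Corollary~\ref{cor:mlp}, Proposition~\ref{prop:chain}), and a counterexample
to the bound of \cite{ak} (Proposition~\ref{prop:false}).
\item The limiting calibration thresholds of the quantized model
(Corollary~\ref{cor:threshold}).
\end{enumerate}

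\paragraph{Relation to earlier methods.}
The language of programs is due to Yang \cite{tp3}. For i.i.d.\ noise after a
fixed number of training steps, a limit can be obtained from \cite{tp4,gy} by
replaying the training. Our formula uses the final weights and needs no model
of training. Propagating means and variances through noisy weights is a
familiar approximation \cite{wm,bayer}. To be exact in the backward pass it
needs a reaction term, of the Onsager type known from approximate message
passing \cite{bolt,bm}. That theory has been developed for centred matrices
with a variance profile \cite{bhx} and for certain deterministic matrices
\cite{gjkp}. Here the matrix is the sum of a fixed full-rank matrix and noise,
and the inputs may be correlated with the fixed part. For Gaussian noise one
could absorb the fixed part into a non-separable nonlinearity \cite{bmn}, but
the resulting integrals have dimension proportional to the width. Ours have
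bounded dimension. The proof uses semicircular systems over the diagonal
\cite{shl} (see also \cite{acdgm}) and Stein's method with resampling, in the
manner of Chatterjee \cite{chat}. Freeness of Jacobians as an explanation of
Onsager terms appears heuristically in \cite{oc}.

\subsection{Motivation and Application: Calibrating a Quantized Monitor}

In \cite{ak}, a language model is monitored through the ratio $\sigma_t$ of
its per-token $\lmax$ to the mean of $\lmax$ over a calibration set. An alarm
threshold is a quantile of this ratio. A lower bound on the numerator cannot
locate that quantile, since the denominator also changes. An asymptotic
equality for each context determines both, as we show in
Section~\ref{sec:threshold}.

\section{Preliminaries}\label{sec:prelim}

Limits are taken as the width $n$ tends to infinity. Weights and noise laws
may depend on $n$; the architecture, the context length and the finite
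vocabulary $\mathcal V$ do not. For $x\in\R^n$ let
$\av x=n^{-1}\sum_i x_i$, let $|x|$ be the Euclidean norm, and let
$\norm x=|x|/\sqrt n$. The product $\odot$, and powers, variances and
covariances of vectors, are coordinatewise. The diagonal of a matrix $M$ is
the vector $\dg M$. A \emph{profile} is a deterministic $n\times n$ matrix $P$
whose entries are uniformly $O(1/n)$. Thus
\begin{equation}\label{eq:profile}
\max_i|(Px)_i|\le Cn^{-1}\textstyle\sum_i|x_i|\le C\norm x .
\end{equation}
For matrices indexed by $\ell\in\{1,\dots,L\}$, the index $\ell^*$ denotes the
transpose, as in $W_{\ell^*}=W_\ell^\top$. The symbol $\alpha$ ranges over
both kinds of index, and $\alpha^{**}=\alpha$.

\begin{definition}[Programs and networks]\label{def:program}
A \emph{program} has matrices $W_1,\dots,W_L\in\R^{n\times n}$, finitely many
input vectors $a^j\in\R^n$, and a fixed finite list of instructions. Each
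instruction forms a new vector from earlier ones:
\begin{enumerate}[label=(I\arabic*)]
\item $y=W_\alpha x$;
\item $y=\psi(x^1,\dots,x^k)$ coordinatewise, where $\psi$ is $C^1$ with
polynomially bounded gradient (constant vectors are allowed);
\item $y=cx$, where
$c=\chi(\av{x^1\odot\tilde x^1},\dots,\av{x^k\odot\tilde x^k})$ and $\chi$ is
continuous on $\R^k$.
\end{enumerate}
Any quantity of the form $c$ is a \emph{scalar} of the program. The parameter
vector $\theta$ lists the entries of all $\sqrt n\,W_\ell$ and all $a^j$.

A \emph{network}, at a given context $x_{<t}$, is a program without transposes
together with scalars $(f_v)_{v\in\mathcal V}$, the logits. We require its
functions $\chi$ to be $C^1$, and its functions $\psi$ to be $C^2$ with
polynomially bounded second derivatives.
\end{definition}

Embeddings, biases and output vectors $u_v$ are input vectors. Residual sums
are instances of (I2). Normalization, and softmax attention with scores
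$\av{x\odot\tilde x}$, use (I3). Several heads and rectangular layers are built
from square blocks, and a matrix may be reused at every token. Typically
$f_v=\av{u_v\odot h}$ for a final hidden vector $h$. This is the
feature-learning scaling of \cite{tp4}.

\begin{definition}[Per-token FIM]
With $p=\operatorname{softmax}(f)$, set
$F_t(\theta)=\sum_v p_v\nabla_\theta\log p_v\,(\nabla_\theta\log p_v)^\top$.
\end{definition}

The backward pass is again a program. Indeed, put
$g_v[y]=n\,\partial f_v/\partial y$. By the chain rule, (I1) contributes
$W_\ell^\top g_v[y]$ to $g_v[x]$, and (I2) contributes
$\partial_j\psi\odot g_v[y]$ to $g_v[x^j]$. Instruction (I3) contributes
$c\,g_v[y]$ to $g_v[x]$ and $\av{g_v[y]\odot x}(\partial_j\chi)\tilde x^j$ to
$g_v[x^j]$, and symmetrically to $g_v[\tilde x^j]$. The logit starts the pass
with terms $(\partial_j\chi)\tilde x^j$. Consequently
\begin{equation}\label{eq:K}
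K_{vw}:=n\nabla_\theta f_v\cdot\nabla_\theta f_w
=\sum_j\av{g_v[a^j]\odot g_w[a^j]}
+\sum_\ell\sum_{\substack{y=W_\ell x\\ \tilde y=W_\ell\tilde x}}
\av{g_v[y]\odot g_w[\tilde y]}\av{x\odot\tilde x}
\end{equation}
is a scalar of the combined forward and backward program. The inner sum is
over pairs of forward instructions. Put $S(f)=\diag(p)-pp^\top$. Since
$F_t=(\partial f/\partial\theta)^\top S(f)(\partial f/\partial\theta)$,
\begin{equation}\label{eq:dual}
n\lmax(F_t(\theta))=\lmax\bigl(S(f)^{1/2}KS(f)^{1/2}\bigr).
\end{equation}

\begin{definition}[Quantizer]\label{def:quant}
The quantized parameter is $\hat\theta=\theta+\epsilon$, where the coordinates
of $\epsilon$ are independent, centred, and bounded by a constant $\Delta$
independent of $n$. Hats denote evaluation at $\hat\theta$. We write
$\hat W_\ell=W_\ell+E_\ell$, and $V_\ell$ for the profile with entries
$\Var(E_{\ell,ij})$.
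\end{definition}

The uniform noise of \cite{ak} has $V_\ell=(\rho/n)\one\one^\top$ with
$\rho=\Delta^2/12$. Stochastic rounding of $\theta_k$ to neighbouring grid
points $b_-\le\theta_k\le b_+$ has error variance
$(b_+-\theta_k)(\theta_k-b_-)$. It is covered for any grids with bounded gaps,
including non-uniform grids chosen block by block from the weights.

\begin{definition}[Scrambling families]\label{def:scr}
Take a finite family of matrices, called letters, with a profile
$P(A,B)=P(B,A)^\top$ for each pair of letters. A \emph{word} is a product
$M=D_0A_1D_1\cdots A_kD_k$ of letters $A_j$ and diagonal matrices $D_j$. To
\emph{contract} two adjacent letters is to replace $A\diag(d)B$ by
$\diag(P(A,B)d)$. Given a non-crossing pairing of the $k$ letters, contract
its pairs from the inside outwards, obtaining a diagonal matrix. Let
$\fd(M)\in\R^n$ be the sum of these diagonals over all non-crossing pairings.

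The family is \emph{scrambling} if its operator norms are bounded and, for
every $k$,
\[
\sup_M\norm{\dg M-\fd(M)}\longrightarrow0,
\]
where $M$ ranges over words with $k$ letters and diagonal entries in $[-1,1]$.
\end{definition}

Sorting the pairings by the partner of the first letter gives
\begin{equation}\label{eq:sd}
\fd(AM)=\sum_{M=M_1BM_2}\bigl(P(A,B)\fd(M_1)\bigr)\odot\fd(M_2).
\end{equation}
Also, $\av{\fd(M)}$ is invariant under cyclic rotation of $M$. To see this,
draw a pairing as chords in a disc. Its contribution is a sum over labellings
of the regions by indices, with one diagonal entry for each $D_j$ and one
profile entry for each chord. This description has no starting point.

\begin{assumption}[Weights]\label{ass:W}
The deterministic matrices $W_\alpha$ are scrambling, with entrywise
nonnegative profiles $P(W_\alpha,W_{\alpha^*})=\Omega_\alpha$ and all other
profiles zero.
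\end{assumption}

The simplest instance of the condition says that
$\dg(W_\ell\diag(d)W_\ell^\top)$ is close to $\Omega_\ell d$.

\section{A Sufficient Condition for Trained Weights}\label{sec:trained}

We use two standard facts. First, an $n\times n$ matrix with independent
centred entries of sub-Gaussian norm $O(n^{-1/2})$ has operator norm at most
a constant $C_0$ with probability at least $1-e^{-n}$
\cite[Theorem~4.4.5]{ver}. If its entries are $O(n^{-1/2})$, its norm is always
$O(\sqrt n)$, so every moment of the norm is bounded. Throughout, $\Xi$ denotes
a polynomial, independent of $n$, in the operator norms of the noise matrices.
It may change from line to line.

The second fact is Talagrand's inequality \cite[Theorem~4.1.1]{tal}. On a
product probability space, let
\[
d_T(\omega,\mathcal B)=\sup_{b\ge0,\ |b|\le1}\ \inf_{\tilde\omega\in\mathcal B}
\sum_eb_e1\{\omega_e\ne\tilde\omega_e\}.
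\]
Then $\Prob(\mathcal B)\,\Prob(d_T(\cdot,\mathcal B)\ge u)\le e^{-u^2/4}$.
Concentration of traces of matrix polynomials was obtained by related means
in \cite{ms}.

\begin{lemma}[Adding noise]\label{lem:noise}
Take a deterministic scrambling family, possibly empty. Adjoin random matrices
$E_\ell,E'_\ell$ and their transposes, where the pairs
$(E_{\ell,ij},E'_{\ell,ij})$ are independent, centred and uniformly
$O(n^{-1/2})$. For $A\in\{E_\alpha,E'_\alpha\}$ and
$B\in\{E_{\alpha^*},E'_{\alpha^*}\}$ put $P(A,B)_{ij}=\E A_{ij}B_{ji}$, and let
all other new profiles vanish. For each $k$ there is a sequence $\eta_n\to0$
such that, with probability $1-O(e^{-n})$, the supremum in
Definition~\ref{def:scr} for the enlarged family is at most $\eta_n$.
\end{lemma}

\begin{proof}
Let $\omega=(\omega_e)$ list the independent pairs. Let $\mathcal G$ be the
convex set on which all noise matrices have norm at most $C_0$. On
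$\mathcal G$, both $\dg M$ and $\fd(M)$ have bounded entries. Since the signs in
$D_0$ are arbitrary, it suffices to compare $n^{-1}\tr M$ with $\av{\fd(M)}$
uniformly in $M$.

\emph{Concentration.} Fix $M$ and put $h(\omega)=\tr M$. On $\mathcal G$, the
gradient of $h$ has length $O(\sqrt n)$. Its Hessian has operator norm $O(1)$,
because
$|\tr(M_1HM_2H')|\le\norm{M_1}_\op\norm{M_2}_\op\norm H_F\norm{H'}_F$.
For possible outcomes $\omega,\tilde\omega\in\mathcal G$, Taylor's formula gives
\[
|h(\omega)-h(\tilde\omega)|\le\sum_eb_e1\{\omega_e\ne\tilde\omega_e\},
\qquad b_e=Cn^{-1/2}|\nabla_eh(\omega)|+C/n,
\]
and $|b|=O(1)$. Let $h_0$ be a median of $h$ conditional on $\mathcal G$.
Talagrand's inequality for $\mathcal G\cap\{h\le h_0\}$ and
$\mathcal G\cap\{h\ge h_0\}$ yields
$\Prob(\mathcal G,\ |h-h_0|>u)\le Ce^{-cu^2}$. Since $h$ is always polynomially
bounded in $n$, we have $\E h=h_0+O(1)$.

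Rounding the diagonal entries to multiples of $1/n$ changes $\E h$, and $h$ on
$\mathcal G$, by $O(1)$. There are $e^{O(n\log n)}$ rounded words. A union bound
shows that, with probability $1-O(e^{-n})$,
\begin{equation}\label{eq:unif}
\sup_M|\tr M-\E\tr M|\le C\sqrt{n\log n}.
\end{equation}

\emph{Expectation.} We use induction on $k$. Words without a random letter are
covered by hypothesis. Any other word can be rotated into the form $AM$ with
$A$ random. In $\E\tr(AM)=\sum_{ij}\E A_{ij}M_{ji}$, expand $M_{ji}$ in the pair
$\omega_e$ that contains $A_{ij}$. Its second derivatives are at most $\Xi$, so
\[
\E A_{ij}M_{ji}=\E[A_{ij}\omega_e]\cdot\E\nabla_eM_{ji}+O(n^{-3/2}).
\]
The derivative is a sum over decompositions $M=M_1BM_2$. If $B$ has the same
orientation as $A$, the total contribution is at most
$Cn^{-1}\E\sum_{ij}|(M_1)_{ji}(M_2)_{ji}|=O(1)$. The other terms give
\[
n^{-1}\E\tr(AM)=\sum_{M=M_1BM_2}\E\av{(P(A,B)\dg M_1)\odot\dg M_2}+O(n^{-1/2}).
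\]
By the induction hypothesis and \eqref{eq:sd}, this is $\av{\fd(AM)}+o(1)$,
uniformly in the diagonals. Together with \eqref{eq:unif}, this completes the
induction.
\end{proof}

\begin{proposition}[Uniformity over training]\label{prop:trained}
Let $G_1,\dots,G_L$ be independent. Suppose the entries of $\sqrt n\,G_\ell$
are i.i.d.\ from a fixed centred sub-Gaussian law of variance $\omega_\ell$.
Almost surely, every sequence of matrices with
\[
\norm{W_\ell}_\op=O(1),\qquad\norm{W_\ell-G_\ell}_F=o(\sqrt n)
\]
satisfies Assumption~\ref{ass:W} with
$\Omega_\ell=(\omega_\ell/n)\one\one^\top$. The $W_\ell$ may depend on the
$G_\ell$ in any way.
\end{proposition}

\begin{proof}
For an integer $b$, truncate the entries of $\sqrt n\,G_\ell$ at $\pm b$ and
recentre them, obtaining $\sqrt n\,G^b_\ell$. By Lemma~\ref{lem:noise} and the
Borel--Cantelli lemma, almost surely $(G^b_\alpha)$ is scrambling for every $b$.
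Its entry variances tend to those of $G_\ell$ as $b\to\infty$. Also, almost
surely, $\limsup_n\norm{G_\ell^b}_\op$ is bounded independently of $b$, and
$\limsup_nn^{-1/2}\norm{G_\ell-G^b_\ell}_F\to0$ as $b\to\infty$. Replacing one
letter $G^b_\alpha$ by $W_\alpha$ changes $\dg M$ by at most
$Cn^{-1/2}\norm{W_\alpha-G^b_\alpha}_F$ in $\norm\cdot$. Replace the letters one
at a time, and let $n\to\infty$ and then $b\to\infty$.
\end{proof}

\begin{remark}[Size of the neighbourhood]
The proposition allows every update of bounded operator norm and rank $o(n)$.
Such updates can change activations and logits by amounts of order one. The
constant $\omega_\ell$ can be read from the final weights, since
$n^{-1}\norm{W_\ell}_F^2\to\omega_\ell$.
\end{remark}

\section{The Dominant Eigenvalue Under Weight Quantization}\label{sec:main}

We first define the prediction. Only joint laws of coordinates with the same
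index $i$ enter the definition, so every expectation in it is an integral of
bounded dimension.

\begin{definition}[Smoothed pass]\label{def:pass}
Attach a random vector $Y$ to each vector $y$ of a program, in order. To an
input $a^j$ attach $\hat a^j$. For (I2) put $Y=\psi(X^1,\dots,X^k)$. For a scalar
$c$ put
\[
\bar c=\chi\bigl(\E\av{X^1\odot\tilde X^1},\dots,\E\av{X^k\odot\tilde X^k}\bigr),
\]
and for (I3) put $Y=\bar cX$. Number the matrix instructions
$y^s=W_{\alpha_s}x^s$. With $\alpha=\alpha_s$, put
\begin{equation}\label{eq:pass}
Y^s=W_\alpha\E X^s+Z^s+\sum_{r<s:\ \alpha_r=\alpha^*}
\Bigl[(V_\alpha\mu^{sr})\odot X^r+(\Omega_\alpha\mu^{sr})\odot(X^r-\E X^r)\Bigr].
\end{equation}
Here $Z_i=(Z^s_i)_s$ is a centred Gaussian vector, independent of the
$\hat a^j$. Its covariance matrix $\Sigma_i$ is given, for $r\le s$, by
\begin{equation}\label{eq:cov}
\Sigma^{rs}=1\{\alpha_r=\alpha\}
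\bigl(V_\alpha\E[X^r\odot X^s]+\Omega_\alpha\Cov(X^r,X^s)\bigr).
\end{equation}
Finally $\mu^{sr}_i=\E[\partial X^s_i/\partial Z^r_i]$, where the expression
defining $X^s_i$ is differentiated with all deterministic coefficients held
fixed.
\end{definition}

Each block of $\Sigma_i$ is a nonnegative combination of Gram matrices, so the
definition is consistent. We call the sum in \eqref{eq:pass} the
\emph{reaction term}. Without noise, $Y=y$ for every vector.

\begin{assumption}[No dominant neurons]\label{ass:mom}
(a) For every $k$, the averages $\av{(a^j)^{2k}}$ and
$\av{(W_{\alpha_s}\E X^s)^{2k}}$ are bounded in $n$.
(b) For each instruction (I2), either $\psi$ has at most linear growth, or
$\av{\hat y^4}$ is bounded in probability.
\end{assumption}

Part (a) concerns vectors that the smoothed pass computes. Part (b) is
automatic for both passes of a network whose functions $\psi$ have bounded
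gradient, as with GELU, SiLU or $\tanh$.

\begin{theorem}[Dominant eigenvalue after quantization]\label{thm:main}
Quantize a program as in Definition~\ref{def:quant}, with any fixed $\Delta$,
and suppose Assumptions~\ref{ass:W} and~\ref{ass:mom} hold. Then
$\hat c-\bar c\to0$ in probability for every scalar $c$. In particular, if the
program consists of the forward and backward passes of a network, then
\begin{equation}\label{eq:main}
n\lmax\bigl(F_t(\hat\theta)\bigr)-\Lambda\longrightarrow0
\quad\text{in probability},\qquad
\Lambda=\lmax\bigl(S(\bar f)^{1/2}\bar KS(\bar f)^{1/2}\bigr).
\end{equation}
The same holds for each of the $|\mathcal V|$ largest eigenvalues. If
$n\lmax(F_t(\theta))$ is bounded away from zero, quantization multiplies
$\lmax$ by $\Lambda/(n\lmax(F_t(\theta)))+o_{\Prob}(1)$.
\end{theorem}

We prove the theorem first for a bounded smooth iteration, and then reduce
general programs to that case.

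\subsection{A Bounded Smooth Iteration}

Call a family $\varphi=(\varphi_i)_{i\le n}$ of deterministic smooth functions
\emph{tame} if the functions and their derivatives of each order are bounded
uniformly in $i$ and $n$. For a tuple $z$ of vectors, write
$\varphi(z)=(\varphi_i(z_i))_i$.

Fix indices $\alpha_s$ and tame families $\varphi^s$, for $s=1,\dots,T$. Define
$X^s=\varphi^s(Z^1,\dots,Z^{s-1})$, with $Z$ and $\mu^{sr}$ as in
Definition~\ref{def:pass}. Define functions of the noise by
$x^s=\varphi^s(z^1,\dots,z^{s-1})$ and, with $\alpha=\alpha_s$,
\begin{equation}\label{eq:iter}
\hat W_\alpha x^s=W_\alpha\E X^s+z^s+\sum_{r<s:\ \alpha_r=\alpha^*}
\Bigl[(V_\alpha\mu^{sr})\odot x^r+(\Omega_\alpha\mu^{sr})\odot(x^r-\E X^r)\Bigr].
\end{equation}
Let $\mathsf W_2$ be the quadratic Wasserstein distance between laws.

\begin{proposition}[Coordinatewise Gaussian limit]\label{prop:core}
Under Assumption~\ref{ass:W}, $n^{-1}\sum_i\mathsf W_2^2(z_i,Z_i)\to0$.
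Moreover $\Var\av{\varphi(z)}=O(1/n)$ for every tame $\varphi$.
\end{proposition}

\begin{proof}
Write $u\approx w$ if $n^{-1}\sum_i\E|u_i-w_i|\to0$. For vectors whose
coordinates are bounded by $\Xi$, this is equivalent to $\norm{u-w}\to0$ in
probability.

\emph{Step 1: derivatives.} Let $e$ range over the entries of
$E=(E_1,\dots,E_L)$, and put $\iota^q_e=(\partial_e\hat W_{\alpha_q})x^q$. This
vector is $x^q_j\mathbf e_i$ if $e$ is entry $(i,j)$ of $E_{\alpha_q}$, and is zero
if $e$ belongs to another matrix. Let $d^{kr}=\partial_r\varphi^k(z)$ and
$D^{kr}=\diag(d^{kr})$. Let $P^{kr}=V_{\alpha_k}+\Omega_{\alpha_k}$ if
$\alpha_r=\alpha_k^*$, and $P^{kr}=0$ otherwise. Differentiating \eqref{eq:iter}
gives
\begin{equation}\label{eq:der}
\partial_ez^k=\sum_{q\le k}J^{kq}\iota^q_e,\qquad
\partial_ex^k=\sum_{q<k}N^{kq}\iota^q_e,
\end{equation}
where $J^{qq}=I$ and, for $k>q$,
\begin{equation}\label{eq:jac}
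N^{kq}=\sum_{q\le r<k}D^{kr}J^{rq},\qquad
J^{kq}=\hat W_{\alpha_k}N^{kq}-\sum_{q<r<k}\diag(P^{kr}\mu^{kr})N^{rq}.
\end{equation}
These matrices have operator norm at most $\Xi$. Differentiate once more and
use $|u\odot w|\le|u||w|$. By induction,
\begin{equation}\label{eq:second}
|\partial_ey|+|\partial_e^2y|\le\Xi
\quad\text{if $y=z^k$, or $y=\varphi(z)$ with $\varphi$ tame.}
\end{equation}

\emph{Step 2: variances and covariances.} For $\tau\in[0,1]$, form $E'$ by
keeping each entry of $E$ with probability $\tau$ and resampling it otherwise,
independently. Primes denote evaluation at $E'$.

Let $y=\varphi(z,z')$ with $\varphi$ tame, and let $u$ be deterministic with
$|u|=1$. Write $\partial'_e$ for differentiation in $E'_e$. By
\eqref{eq:second}, resampling the pair $(E_e,E'_e)$ changes $u\cdot y$ by at
most $Cn^{-1/2}(|u\cdot\partial_ey|+|u\cdot\partial'_ey|)+\Xi/n$. By
\eqref{eq:der}, $\sum_e(u\cdot\partial_ey)^2\le\Xi n$, and likewise for
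$\partial_e'$. The Efron--Stein inequality gives $\Var(u\cdot y)=O(1)$. This
proves the variance assertion. Applied to the rows of a profile $P$, it also
gives
\begin{equation}\label{eq:conc}
P\varphi(z,z')\approx P\,\E\varphi(z,z').
\end{equation}

For $y,w$ as in \eqref{eq:second}, define
$\gamma_\tau(y,w)=\sum_e\Var(E_e)\,\partial_ey\odot(\partial_ew)'$. We claim that,
uniformly in $\tau$,
\begin{equation}\label{eq:interp}
\frac{d}{d\tau}\E[y\odot w']\approx\E\gamma_\tau(y,w).
\end{equation}
The expectation is affine in the probability of keeping each entry. Its
derivative is therefore
\[
\sum_e\E\Cov_\xi\bigl(y(E|_{e\to\xi}),\,w(E'|_{e\to\xi})\bigr),
\]
where entry $e$ is replaced in both arrays by the same fresh copy $\xi$ of
$E_e$. Expand the two arguments to first order about $E$ and $E'$. The linear
terms have length at most $\Xi n^{-1/2}$ and produce $\gamma_\tau$. The
remainders have length at most $\Xi/n$. By the Cauchy--Schwarz inequality, each
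of the $Ln^2$ entries contributes an error of $\ell^1$ norm $O(n^{-3/2})$. The
total is $O(\sqrt n)=o(n)$, which proves \eqref{eq:interp}.

We now prove the Wasserstein assertion by induction. Assume it for the first
$s-1$ steps. Then
$\E\varphi(z^1,\dots,z^{s-1})\approx\E\varphi(Z^1,\dots,Z^{s-1})$ for tame
$\varphi$. All step indices below are at most $s$.

\emph{Step 3: cancellation in the Jacobians.} By Lemma~\ref{lem:noise} and
multilinearity, $\dg M\approx\fd(M)$ for words in the letters
$\hat W_\alpha,\hat W'_\alpha$. The nonzero profiles are
\begin{align*}
P(\hat W_\alpha,\hat W_{\alpha^*})=P(\hat W'_\alpha,\hat W'_{\alpha^*})
&=\Omega_\alpha+V_\alpha,\\
P(\hat W_\alpha,\hat W'_{\alpha^*})=P(\hat W'_\alpha,\hat W_{\alpha^*})
&=\Omega_\alpha+\tau V_\alpha.
\end{align*}
Since the lemma is uniform, the diagonal factors may be any bounded functions
of the noise.

By the induction hypothesis and \eqref{eq:conc},
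$P^{kr}\mu^{kr}\approx P^{kr}d^{kr}$. Replace $\mu^{kr}$ by $d^{kr}$ in
\eqref{eq:jac}, and call the solutions $\tilde J,\tilde N$. They differ from
$J,N$ by $o_{\Prob}(\sqrt n)$ in Frobenius norm. The replacement therefore
preserves, up to $\approx$, the diagonals of all products below.

For a word $M$ define $[M]=\sum_I(-1)^{|I|}M_I$. Here $I$ runs over sets of
disjoint pairs of adjacent letters, and $M_I$ is $M$ with those pairs
contracted. Separating the sets that contain the first pair gives
\[
[A\diag(d)BM]=A\diag(d)[BM]-\diag(P(A,B)d)[M].
\]
This is the recursion for $\tilde J$. Hence, for $k>q$,
\begin{equation}\label{eq:wick}
\tilde J^{kq}=\sum_{k=k_0>\dots>k_h=q}
\bigl[\hat W_{\alpha_{k_0}}D^{k_0k_1}\cdots
\hat W_{\alpha_{k_{h-1}}}D^{k_{h-1}k_h}\bigr],
\end{equation}
and $\tilde N^{kq}$ is the same sum with the first letter of each word deleted.

Let $M_1,M_2$ be words and let $Q$ be diagonal. Our profiles give
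$[M_2]^\top=[M_2^\top]$. Contracting an adjacent pair restricts the sum defining
$\fd$ to the pairings that contain it. By inclusion--exclusion,
$\fd([M_1]Q[M_2]^\top)$ is thus the sum over non-crossing pairings with no
adjacent pair inside $M_1$ or inside $M_2^\top$. Any pair inside one of these
words is, or encloses, an adjacent pair. So only the fully nested pairing of
$M_1$ with $M_2^\top$ remains, and the sum vanishes if the two words have
different lengths. Taking $M_2=Q=I$ shows that $\dg J^{kq}\approx0$ for $k>q$.
Consequently
\begin{equation}\label{eq:dgN}
\dg N^{kq}\approx d^{kq}.
\end{equation}

\emph{Step 4: the kernel is asymptotically deterministic.} By \eqref{eq:der},
\[
\gamma_\tau(z^r,z^k)=\sum_{q,l}\dg\bigl(J^{rq}Q^{ql}((J^{kl})')^\top\bigr),
\qquad Q^{ql}=\sum_e\Var(E_e)\,\iota^q_e((\iota^l_e)')^\top .
\]
The same formula with $N$ in place of $J$ gives $\gamma_\tau(x^r,x^k)$. If
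$\alpha_q=\alpha_l$, then $Q^{ql}=\diag(V_{\alpha_q}(x^q\odot(x^l)'))$. Otherwise
$Q^{ql}$ has entries $O(1/n)$, hence bounded Frobenius norm, and its
contribution is $\approx0$. In all cases $\norm{Q^{ql}}_\op=O(1)$, so both
kernels have coordinates bounded by $\Xi$.

Apply Step~3 to the terms with $\alpha_q=\alpha_l$. The term with $q=r$ and
$l=k$ is $\dg Q^{rk}$. Terms in which exactly one of these equalities holds are
$\approx0$. In each remaining term, the outermost pair of the nested pairing
joins $\hat W_{\alpha_r}$ to $\hat W'_{\alpha_k^*}$. Deleting these two letters
leaves the corresponding term of $\gamma_\tau(x^r,x^k)$. With $\alpha=\alpha_k$,
we obtain
\begin{equation}\label{eq:kernel}
\gamma_\tau(z^r,z^k)\approx1\{\alpha_r=\alpha\}
\bigl(V_\alpha(x^r\odot(x^k)')+(\Omega_\alpha+\tau V_\alpha)\gamma_\tau(x^r,x^k)\bigr).
\end{equation}

Each nested term of $\gamma_\tau(x^r,x^k)$ arises from some $x^q\odot(x^l)'$ by
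alternately applying a profile and multiplying by a tame function of $(z,z')$.
Work from the inside outwards. By \eqref{eq:conc}, the result of each profile
can be replaced by a bounded deterministic vector. Hence the right side of
\eqref{eq:kernel} is $\approx$ its expectation. Put
$b(\tau)=\E[x^r\odot(x^k)']$. Using \eqref{eq:interp},
\[
\gamma_\tau(z^r,z^k)\approx\Gamma^{rk}_\tau:=1\{\alpha_r=\alpha\}
\bigl(V_\alpha b(\tau)+(\Omega_\alpha+\tau V_\alpha)\dot b(\tau)\bigr).
\]
This deterministic vector is bounded uniformly in $\tau$, by
\eqref{eq:profile} and \eqref{eq:interp}. The induction hypothesis gives
\begin{equation}\label{eq:integral}
\int_0^1\Gamma_\tau^{rk}\,d\tau
=1\{\alpha_r=\alpha\}\bigl(V_\alpha b(1)+\Omega_\alpha(b(1)-b(0))\bigr)
\approx\Sigma^{rk}.
\end{equation}

\emph{Step 5: the means.} Let $\alpha=\alpha_k$, and let $\partial_{ij}$ denote
differentiation in entry $(i,j)$ of $E_\alpha$. Taylor's formula and
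\eqref{eq:second} give
\[
\E(E_\alpha x^k)_i=\sum_jV_{\alpha,ij}\,\E\,\partial_{ij}x^k_j+O(n^{-1/2}).
\]
Insert \eqref{eq:der}. A step with $\alpha_q=\alpha$ contributes
$\E\sum_jV_{\alpha,ij}N^{kq}_{ji}x^q_j=O(n^{-1/2})$. A step with
$\alpha_q=\alpha^*$ contributes $\E[(V_\alpha\dg N^{kq})_ix^q_i]$. By
\eqref{eq:dgN}, \eqref{eq:conc} and the induction hypothesis,
\[
\E[E_\alpha x^k]\approx\sum_{q<k:\ \alpha_q=\alpha^*}(V_\alpha\mu^{kq})\odot\E x^q,
\]
and both sides have bounded coordinates. Now take expectations in
\eqref{eq:iter}. Since $\norm{\E x^q-\E X^q}\to0$ for $q\le k$ and
$\norm{W_\alpha}_\op=O(1)$, we get $\norm{\E z^k}\to0$.

\emph{Step 6: Gaussianity.} Write $z=(z^1,\dots,z^s)$. For tame $\varphi$,
$\gamma_\tau(\varphi(z),z^k)=\sum_r\partial_r\varphi(z)\odot\gamma_\tau(z^r,z^k)$.
Integrate \eqref{eq:interp} over $\tau$, using dominated convergence,
\eqref{eq:integral} and Step~5. This gives
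\[
\E[\varphi(z)\odot z^k]\approx\sum_r\Sigma^{rk}\odot\E\partial_r\varphi(z),
\qquad\E[(z^k)^2]\approx\Sigma^{kk}.
\]
Let $\Phi_i$ be the characteristic function of $z_i$. Taking sines and cosines
for $\varphi$ shows that
$n^{-1}\sum_i|\nabla\Phi_i(\xi)+\Sigma_i\xi\,\Phi_i(\xi)|\to0$ for each $\xi$,
boundedly on compact sets. Integrate the derivative of
$e^{\xi^\top\Sigma_i\xi/2}\Phi_i(\xi)$ along rays. It follows that the numbers
\[
\delta_i=\int\bigl|\Phi_i(\xi)-e^{-\xi^\top\Sigma_i\xi/2}\bigr|e^{-|\xi|^2}d\xi
+\bigl|\E|z_i|^2-\tr\Sigma_i\bigr|
\]
satisfy $\av\delta\to0$. The $\Sigma_i$ lie in a fixed compact set, and weak
convergence with convergence of second moments implies convergence in
$\mathsf W_2$. By a subsequence argument, for each $\eta>0$ there is
$\eta_0>0$ such that $\delta_i\le\eta_0$ implies
$\mathsf W_2^2(z_i,Z_i)\le\eta$. In any case
$\mathsf W_2^2(z_i,Z_i)\le C+2\delta_i$. The average over $i$ is therefore at
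most $\eta+(C/\eta_0+2)\av\delta$. This completes the induction.
\end{proof}

\subsection{Passage to General Programs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: bounds on the smoothed pass.} Let $\epsilon_i=(\epsilon_i^j)_j$ be
the errors in the $i$th coordinates of the input vectors. Let $\pi_i$ list the
scalars $\bar c$ and the $i$th coordinates of $a^j$, $\E X^s$,
$W_{\alpha_s}\E X^s$, $V_{\alpha_s}\mu^{sr}$ and $\Omega_{\alpha_s}\mu^{sr}$. By
construction,
\[
Y_i=\Psi^y(\epsilon_i,Z_i,\pi_i),
\]
where $\Psi^y$ is a $C^1$ function with polynomially bounded gradient,
independent of $i$ and $n$. It involves only variables defined up to the
instruction that forms $y$. Use Assumption~\ref{ass:mom}(a), \eqref{eq:profile}
and induction along the program. All moments of $\pi_i$ and $Y_i$, averaged over
$i$, are then bounded. So are the scalars and the coordinates of $\Sigma^{rs}$,
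$V_{\alpha_s}\mu^{sr}$ and $\Omega_{\alpha_s}\mu^{sr}$.

\emph{Step 2: a tame approximation.} Represent $\epsilon^j_i=h^j_i(\zeta^j_i)$,
with independent standard Gaussians $\zeta_i^j$ and nondecreasing functions
$h_i^j$ bounded by $\Delta$. For an integer $\kappa$, let $h^j_{i,\kappa}$ be the
mollification of $h_i^j$ at scale $1/\kappa$. This family is tame for fixed
$\kappa$. Since $h^j_i$ has total variation at most $2\Delta$,
\[
\E|h^j_{i,\kappa}(\zeta^j_i)-\epsilon^j_i|^2\le C/\kappa .
\]

For each input vector add a matrix with $W=\Omega=0$ and independent symmetric
noise entries $\pm n^{-1/2}$. Begin the iteration \eqref{eq:iter} by applying
these matrices to $\one$. On the Gaussian side, these steps give standard
Gaussians, which we identify with $\zeta^j$. In the iteration they give vectors
$\tilde\zeta^j$ of independent standardized binomials. By the central limit
theorem we may couple them, independently of $E_1,\dots,E_L$, so that
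$\E\norm{\tilde\zeta^j-\zeta^j}^2\to0$.

By mollification and cutoff, choose smooth functions $\Psi^y_\kappa$ of the same
variables as $\Psi^y$, compactly supported in those variables. We take them to
converge to $\Psi^y$ in $C^1$ on compact sets, with polynomial bounds on values
and gradients that are uniform in $\kappa$. Continue the iteration with the
indices $\alpha_s$ of the program and the tame functions
\[
\varphi_i^s(\zeta,z)=\Psi_\kappa^{x^s}(h_{i,\kappa}(\zeta),z,\pi_i).
\]
Denote its Gaussian data by $Z_\kappa,\Sigma_\kappa,\mu_\kappa$ and its iterates
by $z$. For every program vector put
\[
Y_\kappa=\Psi^y_\kappa(h_\kappa(\zeta),Z_\kappa,\pi),\qquad
y_\kappa=\Psi^y_\kappa(w),\qquad w=(h_\kappa(\tilde\zeta),z,\pi).
\]
As in Step~1, $\Sigma_\kappa$ and the averaged moments of $Y_\kappa$ are bounded
uniformly in $n$ and $\kappa$.

Call a quantity \emph{negligible} if it tends to zero in probability as
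$n\to\infty$ and then $\kappa\to\infty$. We claim that
\begin{equation}\label{eq:approx}
\max_i\norm{\Sigma_{\kappa,i}-\Sigma_i}_\op,\quad
\norm{\mu_\kappa^{sr}-\mu^{sr}},\quad
\norm{\E Y_\kappa-\E Y},\quad
\norm{\E[Y_\kappa\odot\tilde Y_\kappa]-\E[Y\odot\tilde Y]}
\end{equation}
are negligible. Suppose the first claim holds for the first $s-1$ Gaussian
variables. Couple them through the square roots of their covariance matrices.
For a uniformly random index $i$, the arguments of $\Psi_\kappa$ and $\Psi$ are
then close in probability and have bounded moments of all orders. So the values
and first derivatives are close in every $L^p$. This proves the other claims
for vectors that involve only those Gaussian variables. Equations
\eqref{eq:cov} and \eqref{eq:profile} then give the first claim at step $s$.

\emph{Step 3: comparison with the quantized program.} Call a vector $u$
\emph{small in measure} if $n^{-1}\sum_i\min(1,|u_i|)$ is negligible. Call it
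\emph{diffuse} if $n^{-1}\sum_iu_i^21\{|u_i|>R\}$ tends to zero in probability as
$n,\kappa,R\to\infty$, in that order. Diffuseness is preserved by sums, by
coordinatewise domination up to a constant, and by changes of negligible norm.
A diffuse vector that is small in measure has negligible norm.

By Proposition~\ref{prop:core}, each $z^s$ is diffuse. So is each $y_\kappa$,
since $\limsup_n\E\av{y_\kappa^4}=\limsup_n\E\av{Y_\kappa^4}\le C$ uniformly in
$\kappa$. Every component of $w$ is diffuse, so $y_\kappa-\Psi^y(w)$ is small in
measure.

We show by induction along the program that $\norm{\hat y-y_\kappa}$ and
$\hat c-\bar c$ are negligible. For a vector, it suffices to show that $\hat y$ is
diffuse and $\hat y-\Psi^y(w)$ is small in measure.
\begin{itemize}
\item For an input, this follows from Assumption~\ref{ass:mom}(a) and the
coupling in Step~2.
\item For (I2), smallness in measure follows from the induction hypothesis and
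uniform continuity of $\psi$ on compact sets. Assumption~\ref{ass:mom}(b) makes
$\hat y$ diffuse.
\item For a scalar, each inner product in the quantized program differs
negligibly from $\av{x_\kappa\odot\tilde x_\kappa}$. By
Proposition~\ref{prop:core} and \eqref{eq:approx}, the latter differs negligibly
from the bounded number $\E\av{X\odot\tilde X}$. Continuity of $\chi$ gives the
claim for $\hat c$, and hence for (I3).
\item For (I1), $\hat y^s$ is at negligible distance from
$\hat W_\alpha x^s_\kappa$, because $\norm{\hat W_\alpha}_\op\le\Xi$. By
\eqref{eq:iter}, \eqref{eq:approx} and \eqref{eq:profile}, that vector is at
negligible distance from
\[
W_\alpha\E X^s+z^s+\sum_{r<s:\ \alpha_r=\alpha^*}
\bigl[(V_\alpha\mu^{sr})\odot x_\kappa^r
+(\Omega_\alpha\mu^{sr})\odot(x_\kappa^r-\E X^r)\bigr].
\]
This last vector is diffuse, and its difference from $\Psi^{y^s}(w)$ is small in
measure.
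\end{itemize}
Since $\hat c-\bar c$ does not depend on $\kappa$, it tends to zero in
probability. Finally, by \eqref{eq:K}, each eigenvalue of
$S(f)^{1/2}KS(f)^{1/2}$ is a continuous function of inner products, and so is a
scalar. This matrix has the same nonzero eigenvalues as $nF_t$, which proves
\eqref{eq:main} and the remaining assertions.
\end{proof}

\begin{remark}[Scope of the moment condition]\label{rem:mom}
Some condition on dominant neurons is necessary. Take $y=W\one$ with $W=0$, and
the log-odds $f=\av{u\odot\sin y}$ with $u=\sqrt n\,\mathbf e_1$. Under uniform
noise, \eqref{eq:K} contains the term $\cos^2\hat y_1$, which stays random in the
limit.

A standard setting in which part (a) holds is the following. Let all $\psi$ and
$\chi$ be smooth with polynomially bounded derivatives, and let the noise be
i.i.d.\ with a fixed law. Obtain $\theta$ from a Gaussian initialization by a
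fixed number of cross-entropy gradient steps, with fixed batches and step size
proportional to $n$. The master theorem of \cite{tp4} says that, in a fixed
program with i.i.d.\ Gaussian data and pseudo-Lipschitz operations that may
depend on earlier averages, averages of pseudo-Lipschitz functions of the
vectors converge almost surely to finite limits. Here pseudo-Lipschitz means
that the local Lipschitz constant grows polynomially. Each update is a finite
sum of matrices $cn^{-1}gx^\top$, so it has bounded Frobenius norm and
Proposition~\ref{prop:trained} applies. The profiles are constant, so $\Sigma_i$
is independent of $i$. By Gaussian interpolation, every expectation in the
smoothed pass is a pseudo-Lipschitz function of $\pi_i$ and this matrix.
Training followed by the smoothed pass is thus one such program, and
Assumption~\ref{ass:mom}(a) holds almost surely.
\end{remark}

\section{Tractable Special Cases}\label{sec:explicit}

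In this section the vocabulary has two words and the logits are $(f,0)$, so
\[
\Lambda=\frac{\bar K}{4\cosh^2(\bar f/2)},\qquad K=n|\nabla_\theta f|^2.
\]
The noise is that of \cite{ak}: uniform on $[-\Delta/2,\Delta/2]$, with variance
$\rho=\Delta^2/12$.

\begin{corollary}[Multilayer perceptrons]\label{cor:mlp}
Let $h^0=a$, $h^\ell=\phi(W_\ell h^{\ell-1})$ and $f=\av{u\odot h^L}$. Suppose the
hypotheses of Theorem~\ref{thm:main} hold with
$\Omega_\ell=(\omega_\ell/n)\one\one^\top$. Put
$s_\ell(X)^2=\rho\,\E\norm X^2+\omega_\ell\av{\Var X}$, and let
$\xi^\ell,\tilde\xi^\ell$ be independent standard Gaussian vectors. Starting from
$H^0=\hat a$, define
\[
Y^\ell=W_\ell\E H^{\ell-1}+s_\ell(H^{\ell-1})\xi^\ell,\qquad H^\ell=\phi(Y^\ell).
\]
Starting from $B^L=\hat u$, define $D^\ell=\phi'(Y^\ell)\odot B^\ell$ and
\begin{align*}
\mu_\ell&=\E\av{\phi''(Y^\ell)\odot B^\ell}
+(\rho+\omega_{\ell+1})\mu_{\ell+1}\E\norm{\phi'(Y^\ell)}^2,\\
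B^{\ell-1}&=W_\ell^\top\E D^\ell+s_\ell(D^\ell)\tilde\xi^\ell
+\mu_\ell\bigl((\rho+\omega_\ell)H^{\ell-1}-\omega_\ell\E H^{\ell-1}\bigr),
\end{align*}
omitting the second term of $\mu_L$. Then \eqref{eq:main} holds with
\[
\bar f=\av{u\odot\E H^L},\qquad
\bar K=\E\norm{H^L}^2+\E\norm{B^0}^2
+\sum_{\ell=1}^L\E\norm{D^\ell}^2\,\E\norm{H^{\ell-1}}^2 .
\]
Evaluation takes $2L$ matrix--vector products and $O(Ln)$ one-dimensional
Gaussian integrals.
\end{corollary}

\begin{proof}
Each matrix is used once in each direction. So the Gaussians in \eqref{eq:cov}
are independent, and only the backward products have a reaction term. Its
coefficient is the average of $\E[\partial D^\ell_i/\partial Y_i^\ell]$, which is
$\mu_\ell$ by the product rule. The vector $B^\ell$ is affine in
$\tilde\xi^{\ell+1}$, so only the integral over $\xi^\ell_i$ is non-elementary.
\end{proof}

\begin{proposition}[An elementary inflation factor]\label{prop:chain}
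Let the $W_\ell$ have independent $N(0,1/n)$ entries. Put $y^0=\one$,
$y^\ell=W_\ell y^{\ell-1}$ and $f=\av{u\odot y^L}/\norm{y^L}$, with the denominator
smoothly modified where $\norm{y^L}<1/2$. Give the parameter $u$ the
full-precision value $my^L+\sqrt\nu\,\one$, where $m,\nu\ge0$. Let
$\beta=1+\rho$. For almost every realization of the matrices,
\begin{equation}\label{eq:chain}
\frac{\lmax(F_t(\hat\theta))}{\lmax(F_t(\theta))}\longrightarrow
\frac{\cosh^2(m/2)}{\cosh^2(m\beta^{-L/2}/2)}\cdot
\frac{1+L(\nu+\rho)/\beta+m^2\beta^{-L-1}\sum_{k=1}^Lk(\beta^k-1)}{1+L\nu}
\end{equation}
in probability. For every $\Delta>0$, the limit is less than one if $m=0$ and
$\nu>1$, and it grows exponentially as $m\to\infty$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:trained} gives Assumption~\ref{ass:W} with
$\omega_\ell=1$. We give scalar coefficients up to errors that tend to zero
almost surely. Given the earlier layers, $y^\ell$ is a Gaussian vector, so
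$\norm{y^\ell}\to1$, $\av{y^\ell}\to0$, and its empirical moments are bounded. The
forward pass gives $Y^\ell=y^\ell+Z^\ell$, where $Z^\ell$ has variance
$\beta^\ell-1$. Hence $\bar f=c:=m\beta^{-L/2}$.

Let $B^\ell$ be the random vector attached to $g[y^\ell]$, and put
$e_\ell=\E\norm{B^\ell}^2$. We claim that
\[
B^\ell=c(y^\ell-\beta^{-\ell}Y^\ell)+U^\ell,
\]
where $U^\ell$ does not involve $Z^\ell$ and $\av{y^\ell\odot\E U^\ell}\to0$. For
$\ell=L$, differentiating $f$ gives this with $U^L=\beta^{-L/2}(\hat u-my^L)$.

Suppose the claim holds at some $\ell\ge2$. The vector $\E B^\ell$ depends on
$W_\ell$ only through $y^\ell$. Conditioning on $y^\ell$ and the other matrices
therefore gives
\[
W_\ell^\top\E B^\ell=c(1-\beta^{-\ell})y^{\ell-1}+\norm{\E B^\ell}\,\zeta,
\]
where $\zeta$ is a standard Gaussian vector projected orthogonally to
$y^{\ell-1}$. This also verifies Assumption~\ref{ass:mom}. The reaction term is
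$-c\beta^{-\ell}(\beta Y^{\ell-1}-y^{\ell-1})$. Adding it proves the claim at
$\ell-1$, with
\[
\E\norm{U^{\ell-1}}^2=\norm{\E B^\ell}^2+\rho e_\ell+\av{\Var B^\ell}=\beta e_\ell .
\]
Thus $e_{\ell-1}=\beta e_\ell+c^2(1-\beta^{1-\ell})$ and
$e_L=\beta^{-L}(\nu+\rho)+c^2(1-\beta^{-L})$. Solving,
\[
\beta^\ell e_\ell=\nu+\rho+c^2\sum_{k=\ell}^L(\beta^k-1).
\]
Substitute into $\bar K=1+\sum_\ell\beta^{\ell-1}e_\ell$, and divide $\Lambda$ by its
value at $\rho=0$, where the smoothed pass is exact. This gives
\eqref{eq:chain}. The last assertions follow from $(\nu+\rho)/(1+\rho)<\nu$ for
$\nu>1$, and from $\beta>1$.
\end{proof}

\begin{remark}[Two sources of change]
The first factor in \eqref{eq:chain} is a change of temperature. Noise enlarges
the hidden vector, and normalization then shrinks the logit. For $\Delta=0.4$,
the spacing of sixteen levels on $[-3,3]$, with $L=64$ and $m=16$, this factor is
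about $250$. The second factor is the change in the Jacobian. Omitting the
reaction term would replace $1-\beta^{1-\ell}$ by $(1-\beta^{-L})^2$ in the
recursion for $e_\ell$, an error already at first order in $\rho$.
\end{remark}

A decrease also occurs in fixed dimension with a vanishing step.

\begin{proposition}[Failure of the one-sided bound]\label{prop:false}
Let $f=\theta_1+\theta_2$ and $\theta=(1,-1)$. Then $\lmax(F_t(\theta))=1/2$,
while $\lmax(F_t(\hat\theta))<1/2$ almost surely and
\[
\E\lmax(F_t(\hat\theta))=\lmax(\E F_t(\hat\theta))
=\tfrac12-\tfrac1{48}\Delta^2+O(\Delta^4).
\]
\end{proposition}

\begin{proof}
We have $F_t(\hat\theta)=\one\one^\top/(4\cosh^2((\epsilon_1+\epsilon_2)/2))$. Use
$\cosh^{-2}x=1-x^2+O(x^4)$ and $\E(\epsilon_1+\epsilon_2)^2=\Delta^2/6$.
\end{proof}

Thus the inequality of \cite[Theorem~4.3]{ak} fails both pathwise and in
expectation. Its derivation keeps the square of the first-order change in the
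score. It omits the second-order change in the score and the change in the law
of the token, which contribute at the same order.

\section{Calibration Thresholds}\label{sec:threshold}

Let $\mathcal D$ be a fixed finite calibration set of contexts. For
$x\in\mathcal D$, let $\hat\sigma(x)$ be the dominant eigenvalue of the quantized
model at $x$, divided by its mean over $\mathcal D$. The same quantized weights
are used for every context.

\begin{corollary}[Limiting thresholds]\label{cor:threshold}
Suppose Theorem~\ref{thm:main} applies to every $x\in\mathcal D$, and that the
mean $\Lambda_{\mathrm{base}}$ of the predictions $\Lambda(x)$ is bounded away from
zero. Then every quantile of $\hat\sigma$ over $\mathcal D$ differs by
$o_{\Prob}(1)$ from the same quantile of $\Lambda(x)/\Lambda_{\mathrm{base}}$.
\end{corollary}

\begin{proof}
The $\Lambda(x)$ are bounded. The theorem and a union bound give
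$\max_x|\hat\sigma(x)-\Lambda(x)/\Lambda_{\mathrm{base}}|\to0$ in probability.
Order statistics are $1$-Lipschitz for the maximum norm.
\end{proof}

A factor common to all contexts cancels in this normalization. After the
baseline is recomputed, thresholds move only because inflation differs between
contexts, for example through the margin in \eqref{eq:chain}.

\section{Limitations}\label{sec:limitations}

First, Theorem~\ref{thm:main} gives no rate of convergence. Depth, context length
and vocabulary are fixed, and logits and attention scores use the $1/n$ scaling.
For a general architecture the answer is a finite recursion of integrals, and
need not be an elementary expression.

Second, the two assumptions are substantive. Training that reshapes the bulk
spectrum of a weight matrix may violate Assumption~\ref{ass:W}, and very large
individual activations may violate Assumption~\ref{ass:mom}. Gated units and
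trainable normalization gains need the fourth-moment alternative in part (b).
The unsmoothed ReLU is not covered.

Third, rounding errors must be independent and centred given the weights. This
excludes deterministic rounding to the nearest level and schemes with error
feedback, such as GPTQ.

Fourth, we report no experiments. The factor $244$ measured in \cite{ak} concerns
a surrogate statistic on different checkpoints, and we do not claim to explain
it.

\section{Conclusion}\label{sec:conclusion}

For wide networks with scrambling weights and no dominant neurons, the dominant
Fisher eigenvalue after quantization is determined by one smoothed forward and
backward pass. In this regime, that answers the question of magnitude raised in
\cite{ak}, at every step size and for weight-dependent noise, and it determines
the calibration thresholds. The effect has no universal sign. Finite-width error
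bounds and quantizers with dependent errors remain open.

\end{document}
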